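# A Short Proof of Transformer Context Compression for In-Context Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can run temporal-difference (TD) learning in its forward pass, and Zhao et al. (2026) determined how much context it must keep to do so. Reproducing $L$ TD iterates on $n$ states takes exactly $k_L$ tokens, where $k_L$ is a Krylov dimension. A fixed linear-attention network computes these tokens from raw transitions, and their $\Theta(nk_L)$ memory is optimal among continuous encoders. We give a shorter proof of this theorem, with the same attention model, context, executor and constants. Our encoder lets the raw tokens act as the transition operator, so it builds neither a table of statistics nor a reduced matrix. Its correctness follows from one orthogonal projector. The memory lower bounds follow from one family of similarity transformations that fix the constant vector. Independently, we shorten the proof of the accompanying approximation law and improve its constants.

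## 1 Introduction

In in-context reinforcement learning, a network with frozen parameters adapts to a task by reading its interaction history. For policy evaluation the mechanism can be made explicit: a linear-attention layer applied to transition tokens performs a step of batch TD (Wang et al., 2025). That construction keeps one token per transition. Zhao et al. (2026) showed that $k_L$ tokens are necessary and sufficient, and that the resulting memory is optimal within a factor of two.

Their proof has two substantial parts. The encoder tabulates the empirical model, runs Arnoldi's recurrence, assembles a reduced matrix using position tags, and recompiles that matrix into tokens. The lower bound builds a family of Markov chains from a companion matrix and a pseudoinverse, and treats full rank separately. We ask two questions.

**(Q1)** *Construction:* Can the context be computed and verified without these intermediate objects?

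**(Q2)** *Optimality:* Can one family of models give all the memory lower bounds?

The answer to both is yes. Table 1 compares the two proofs.

**1. Context complexity.** After one normalization, the raw tokens apply both the empirical operator $A$ and its transpose. With the transpose available, the context is a short formula in the orthogonal projector $\Pi$ onto the Krylov space. In state coordinates, the executor is multiplication by $\Pi A$.

**2. Memory complexity.** A change of basis that fixes the constant vector preserves row sums and Krylov dimension, and it acts linearly on the TD trajectory. This gives $nk$ parameters that the trajectory reveals, and a rank-one perturbation gives $k$ more. The same family gives the full-rank bound $n^2$.

**3. Approximation.** Below the exact threshold, one ring suffices for the lower bound in all regimes. The constants of the approximation law improve from $(1/64,e^2)$ to $(1/56,e)$. The main proof does not use this part.

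**Table 1.** Two proofs of the same theorem, with $h=\min\{n,L\}$.

| | Zhao et al. (2026) | This paper |
|---|---|---|
| Token types | raw, state, work, candidate | raw, work |
| Encoder width | $13n+11$ | $4n+5$ |
| Head calls | $6h+12$ | $4h+8$ |
| Model table, reduced matrix, position tags | used | not used |
| Exactness | biorthogonality, compilation, moment matching | one projector |
| Lower bounds | companion and pseudoinverse family; second family at full rank | one conjugation family |
| Example of each rank | cosine eigenvectors and a Vandermonde matrix | a shift |

## 2 Related Work

**In-Context TD and Its Compression.** The executor's weights come from Wang et al. (2025). The theorem, the encoder primitives and the compressed context are due to Zhao et al. (2026), whose proof is the only earlier one we know. We keep their rank argument for part (a), their code of size $nk+k$, and their use of invariance of domain. The encoder, its verification and the lower-bound family are different here.

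**Attention and Krylov Methods.** Viewing linear attention as a stored sum of outer products is standard (Katharopoulos et al., 2020; Schlag et al., 2021). So is the relation between Arnoldi's recurrence and Gram–Schmidt (Saad, 2003). Krylov bases for value functions appear in Petrik (2007). Giannou et al. (2023) and Cheng et al. (2024) implement related linear-algebra routines with attention.

**Dimension Counting.** Invariance of domain is a usual tool for bounding continuous encoders; see, for example, Polemitis et al. (2026). Similarities fixing the constant vector are familiar from hidden Markov models, where they describe the parameters that observations cannot identify (Schönhuth, 2011). In our setting every state can be queried, so these transformations are visible. Our rank-one perturbation is of the kind used in pole placement (Kailath, 1980).

## 3 Preliminaries

**Reinforcement Learning Setting.** A batch consists of transitions $(S_t,R_{t+1},S_{t+1})$, $0\le t<N$, on the states $[n]$, with discount $\gamma\in[0,1)$. It is *covered* if every visit count $N_i=\#\{t:S_t=i\}$ is positive. The discounted empirical transition matrix and the empirical reward are

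$$
A=\gamma\widehat P=\sum_t\frac{e_{S_t}}{N_{S_t}}\,(\gamma e_{S_{t+1}})^\top,\qquad r=\sum_t\frac{e_{S_t}}{N_{S_t}}\,R_{t+1}. \tag{1}
$$

Visitation-normalized batch TD is the recursion $v_0=0$, $v_{\ell+1}=r+Av_\ell$. Hence $v_\ell=\sum_{j<\ell}x_j$, with increments $x_j=A^jr$. Put

$$
\mathcal K_j=\operatorname{span}\{x_0,\dots,x_{j-1}\},\qquad k_L=\dim\mathcal K_L,\qquad h=\min\{n,L\}.
$$

If $x_j\in\mathcal K_j$, then $\mathcal K_j$ is $A$-invariant and the spaces stop growing. This gives the following fact, valid for any linear map and starting vector.

**(K)** *The first $k_L$ increments form a basis of $\mathcal K_L$. If $k_L<L$, then $\mathcal K_L$ is $A$-invariant.*

## 4 Context and Memory Complexity of In-Context TD

We use the definitions of Zhao et al. (2026).

**Definition 4.1 (Context representation).** Token matrices $Z_0,\dots,Z_{L-1}$ with $m$ columns form an *$m$-dimensional context representation* of $(\widetilde v_\ell)_{\ell\le L}$ if, for a fixed readout $\rho$ and a single decoder $D\in\mathbb R^{n\times m}$,

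$$
\widetilde v_\ell=D\sum_{j<\ell}s_j,\qquad s_j=Z_j^\top\rho .
$$

The representation is *exact* if $\widetilde v_\ell=v_\ell$ for all $\ell\le L$.

**Definition 4.2 (Memory).** The *retained memory* $M_{\rm ret}$ counts the real registers holding the context, the decoder and one query token, with shared locations counted once. The *peak memory* $M_{\rm peak}$ is the largest number in use during encoding or execution. Network parameters are not counted.

For lower bounds, let $\Sigma_k^+$ be the set of real *models* $(A,r)$ with $A$ entrywise positive, $A\mathbf 1=\gamma\mathbf 1$ and $k_L=k$. A *continuous exact representation of size $M$* on $\mathcal O\subseteq\Sigma_k^+$ is a continuous map $\mathrm{Enc}:\mathcal O\to\mathbb R^M$ from whose value an arbitrary decoder recovers $v_1,\dots,v_L$.

### 4.1 End-to-End Construction: Encoder and Executor

**Selector heads.** Tokens $u_i$ are divided into named blocks. A head selects key, query, value and output blocks, a sign, and a task-independent routing mask. To the output block of token $t$ it adds

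$$
\pm\sum_{i\to t}u_i[\mathrm{val}]\,\bigl(u_i[\mathrm{key}]^\top u_t[\mathrm{qry}]\bigr),
$$

where the sum runs over the tokens routed to $t$. The encoder may also apply $\operatorname{recip}_0$, which sends $x>0$ to $1/x$ and $0$ to $0$. Finally, it may release tokens according to a computed gate and discard scratch blocks.

**Context.** Starting from $b_1=r$, define the unnormalized Arnoldi sequence

$$
\omega_j=\operatorname{recip}_0(b_j^\top b_j)\,b_j,\qquad \Pi_j=\sum_{i\le j}b_i\omega_i^\top,\qquad b_{j+1}=(I-\Pi_j)Ab_j. \tag{2}
$$

Let $B$ and $\Omega$ have columns $b_j$ and $\omega_j$ for $j\le k_L$. The context of Zhao et al. is

$$
Z_0=\begin{bmatrix}B\\Y\\g^\top\end{bmatrix},\qquad H=\Omega^\top AB,\qquad Y=B+\Omega(H-I)^\top,\qquad g=\Omega^\top r. \tag{3}
$$

**Executor.** For a query state $q$, append the column $(e_q;0;0)$ to $Z_0$ to obtain $\overline Z_0$, and iterate

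$$
\overline Z_{\ell+1}=\overline Z_\ell+P_{\rm TD}\,\overline Z_\ell\operatorname{diag}(I_{k_L},0)\,\overline Z_\ell^\top Q_{\rm TD}\overline Z_\ell, \tag{4}
$$

$$
P_{\rm TD}=\operatorname{diag}(0_{2n},1),\qquad Q_{\rm TD}=\begin{bmatrix}-I_n&I_n&0\\0&0&0\\0&0&0\end{bmatrix}.
$$

The output at depth $\ell$ is $-c_\ell$, where $c_\ell$ is the bottom-right entry of $\overline Z_\ell$.

The following is the main theorem of Zhao et al. (their Theorem 4.3), with part (c) spelled out as in their Theorem C.1.

**Theorem 4.3.** *Fix $n$ and $L\ge1$.*

**(a) Context dimension.** *For every covered batch, the least dimension of an exact context representation is $k_L$.*

**(b) Construction.** *One task-independent encoder maps every covered batch to the context (3), with exactly $k_L$ tokens. The executor (4) outputs $v_\ell(q)$ for all $q$ and $\ell\le L$, and for all $\ell$ if $k_L<L$. Moreover, $M_{\rm ret}=(2n+1)(k_L+1)$ and $M_{\rm peak}=O(Nn+n^2+nh)$.*

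**(c) Retained memory.** *Let $n\ge2$, $\gamma\in(0,1)$ and $1\le k\le h$. The context (3) is a continuous exact representation of size $(2n+1)k$ on $\Sigma_k^+$. Let $M$ be the size of any continuous exact representation on a nonempty relatively open set $\mathcal O\subseteq\Sigma_k^+$.*

1. *If $k<h$ and $\mathcal O$ contains a model with $\mathbf 1\notin\mathcal K_L$, then $M\ge nk+k$. Such models exist, and size $nk+k$ is attainable on all of $\Sigma_k^+$. The context is therefore optimal within the factor $(2n+1)/(n+1)<2$.*
2. *If $k=n<L$, then $M\ge n^2$.*
3. *If $\mathcal O=\Sigma_k^+$, then $M\ge(n-1)k$. Hence the optimal retained memory is $\Theta(nk_L)$.*

Appendix A proves (a) and (b), starting from the identity $Y=B-\Omega+\Pi A^\top\Omega$, which removes $H$ from both the computation and the analysis. Appendix B proves (c).

### 4.2 Approximation with Limited Context

For a stationary distribution $\mu>0$ of $\widehat P$, write $\|x\|_\mu^2=\sum_i\mu_ix_i^2$. Define

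$$
\mathfrak E_m(\gamma)=\sup_{(\widehat P,r,\mu)}\ \inf_{\widetilde v}\ \sup_{\ell\ge0}\frac{\|v_\ell-\widetilde v_\ell\|_\mu}{\|r\|_\mu}.
$$

The outer supremum runs over covered systems of any size with such a $\mu$ and with $r\ne0$. The infimum runs over trajectories that have an $m$-dimensional context representation of unbounded depth.

**Theorem 4.4.** *For $m\ge1$ and $\gamma\in(0,1)$, let $\Psi_m=\gamma^m\max\{1,1/(m(1-\gamma))\}$. Then*

$$
\Psi_m/56\le\mathfrak E_m(\gamma)\le e\,\Psi_m .
$$

*The upper bound is achieved by storing at most $m$ iterates and holding the latest one.*

Zhao et al. (their Theorem 4.5) prove this with constants $1/64$ and $e^2$. Our proof is in Appendix C.

## 5 Conclusion

Exact context compression for TD rests on two pieces of linear algebra. Orthogonal projection onto the Krylov space gives the context and explains the executor. Changes of basis that fix the constant vector show that a continuous encoder cannot keep much less. It remains open whether a trained encoder can find such a construction.

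## Appendix A. Architecture and End-to-End Exactness

### A.1 The Krylov Projector

**Lemma A.1.** *For every $j$, the matrix $\Pi_j$ is the orthogonal projector onto $\mathcal K_j$, and $b_{j+1}=(I-\Pi_j)x_j$.*

*Proof.* This holds for $j=0$, with $\Pi_0=0$. Assume it for $j-1$. Then $\mathcal K_j$ is the orthogonal sum of $\mathcal K_{j-1}$ and $\mathbb Rb_j$. The matrix $b_j\omega_j^\top$ projects orthogonally onto $\mathbb Rb_j$, also when $b_j=0$, which proves the first claim. The second follows from (2), because $x_j-Ab_j=A\Pi_{j-1}x_{j-1}\in\mathcal K_j$. ∎

By (K), the nonzero vectors among $b_1,\dots,b_h$ are therefore exactly $b_1,\dots,b_{k_L}$, and $\Pi:=\Pi_h=B\Omega^\top$ is the orthogonal projector onto $\mathcal K_L$. Since $\Omega H^\top=\Pi^\top A^\top\Omega$ and $\Pi$ is symmetric,

$$
Y=B-\Omega+\Pi A^\top\Omega. \tag{5}
$$

### A.2 The Encoder

Every token has four vector blocks $\mathsf b,\mathsf w,\mathsf y,\mathsf z\in\mathbb R^n$, three scalar blocks $\mathsf s,\mathsf d,\eta$, a constant $1$, and the input $\gamma$. Raw token $t$ starts with

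$$
\mathsf b=e_{S_t},\qquad \mathsf z=e_{S_{t+1}},\qquad \mathsf s=R_{t+1}.
$$

There are also $h$ work tokens. All unspecified blocks start at zero. Let $\mathcal T$ be the set of raw tokens and $\mathcal W_j$ the set of the first $j$ work tokens.

For a set $\mathcal I$ of tokens, write

$$
[\mathrm{val}\,\mathrm{key}^\top]_{\mathcal I}=\sum_{i\in\mathcal I}u_i[\mathrm{val}]\,u_i[\mathrm{key}]^\top .
$$

A head routed from $\mathcal I$ multiplies the target's query block by this matrix. A head routed from each token to itself adds $\pm(\mathrm{key}^\top\mathrm{qry})\,\mathrm{val}$. Using the constant block, it can thus add a copy, a scalar multiple or an inner product. Each $\mathrel{+}=$ or $\mathrel{-}=$ below is therefore one head, and the operations run from left to right.

**Algorithm 1 (Encoder).**

1. On the raw tokens: $\ \mathsf d\mathrel{+}=[1\,\mathsf b^\top]_{\mathcal T}\,\mathsf b$; $\ \mathsf d\leftarrow\operatorname{recip}_0(\mathsf d)$; $\ \mathsf w\mathrel{+}=\mathsf d\,\mathsf b$; $\ \mathsf y\mathrel{+}=\gamma\,\mathsf z$.
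2. On the work tokens: $\ \mathsf b\mathrel{+}=[\mathsf w\,\mathsf s]_{\mathcal T}\cdot1$.
3. For $j=1,\dots,h$:
   - on work token $j$: $\ \mathsf d\mathrel{+}=\mathsf b^\top\mathsf b$; $\ \mathsf d\leftarrow\operatorname{recip}_0(\mathsf d)$; $\ \mathsf w\mathrel{+}=\mathsf d\,\mathsf b$;
   - on the later work tokens: $\ \mathsf b\mathrel{+}=[\mathsf w\,\mathsf y^\top]_{\mathcal T}\,\mathsf b$; $\ \mathsf b\mathrel{-}=[\mathsf b\,\mathsf w^\top]_{\mathcal W_j}\,\mathsf b$.
4. On the work tokens: $\ \mathsf z\mathrel{+}=[\mathsf y\,\mathsf w^\top]_{\mathcal T}\,\mathsf w$; $\ \mathsf y\mathrel{+}=[\mathsf b\,\mathsf w^\top]_{\mathcal W_h}\,\mathsf z$; $\ \mathsf y\mathrel{+}=\mathsf b$; $\ \mathsf y\mathrel{-}=\mathsf w$; $\ \mathsf s\mathrel{+}=[\mathsf s\,\mathsf w^\top]_{\mathcal T}\,\mathsf w$; $\ \eta\mathrel{+}=\mathsf b^\top\mathsf w$.
5. Release all tokens with $\eta=0$, and keep the blocks $(\mathsf b;\mathsf y;\mathsf s)$ of the others.

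The algorithm makes $4h+8$ head calls. Its weights depend only on $n$ and $L$, and its routes only on token roles.

### A.3 Exactness and Minimality

*Proof of Theorem 4.3(a) and (b).*

**Encoder.** The first head of Step 1 computes $N_{S_t}$, so raw token $t$ ends that step with $\mathsf w=e_{S_t}/N_{S_t}$ and $\mathsf y=\gamma e_{S_{t+1}}$. By (1),

$$
[\mathsf w\,\mathsf y^\top]_{\mathcal T}=A,\qquad[\mathsf y\,\mathsf w^\top]_{\mathcal T}=A^\top,\qquad[\mathsf w\,\mathsf s]_{\mathcal T}=r .
$$

Step 2 thus gives every work token $\mathsf b=b_1$.

Suppose that at the start of round $j$ each token $i<j$ holds $(\mathsf b,\mathsf w)=(b_i,\omega_i)$, and the other work tokens hold $(b_j,0)$. The round writes $\omega_j$ into token $j$, so that $[\mathsf b\,\mathsf w^\top]_{\mathcal W_j}=\Pi_j$. It then gives the later tokens

$$
\mathsf b=(I-\Pi_j)(b_j+Ab_j)=b_{j+1},
$$

since $\Pi_jb_j=b_j$. By induction, every token $j$ holds $(b_j,\omega_j)$ after Step 3.

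Step 4 gives token $j$

$$
\mathsf y=\Pi A^\top\omega_j+b_j-\omega_j,\qquad \mathsf s=r^\top\omega_j,\qquad \eta=\mathbf 1\{b_j\ne0\}.
$$

By (5), Step 5 leaves exactly the context (3).

**Executor.** Equation (4) changes only the last row $(s_\ell^\top,c_\ell)$. With $\xi_\ell=Bs_\ell$, it reads

$$
s_{\ell+1}=s_\ell+(Y-B)^\top\xi_\ell,\qquad c_{\ell+1}=c_\ell-e_q^\top\xi_\ell .
$$

By (5), $B(Y-B)^\top=\Pi A\Pi-\Pi$. Since $\xi_\ell\in\mathcal K_L$, we get

$$
\xi_0=\Pi r=r,\qquad \xi_{\ell+1}=\Pi A\,\xi_\ell .
$$

Hence $\xi_\ell=x_\ell$ as long as the increments lie in $\mathcal K_L$. This holds for $\ell<L$, and for all $\ell$ if $k_L<L$. Summing gives $-c_\ell=v_\ell(q)$ in the stated range, and the context is exact with $D=B$.

**Memory.** The context and query occupy $(2n+1)(k_L+1)$ registers, which include $D$. During encoding the tokens occupy $(N+h)(4n+5)$ registers. A head can be evaluated by forming its bracket, of size at most $n\times n$, and then multiplying. The executor's scores take $O(n^2)$ registers. This gives the bound on $M_{\rm peak}$.

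**Minimality.** In any exact representation, $x_j=Ds_j$ for $j<L$. So $\mathcal K_L\subseteq\operatorname{col}D$ and $m\ge k_L$. The context above attains equality. ∎

## Appendix B. Memory Lower Bounds

Throughout, $n\ge2$ and $\gamma\in(0,1)$. The only outside result we need is Brouwer's invariance of domain: a continuous injection from an open subset of $\mathbb R^d$ to $\mathbb R^d$ has open image (Hatcher, 2002, Theorem 2B.3). Consequently, no nonempty open subset of $\mathbb R^d$ injects continuously into $\mathbb R^M$ with $M<d$.

**Proposition B.1.** *Let $\mathcal O\subseteq\Sigma_k^+$ be relatively open and contain a model $(A,r)$ with $r\notin\mathbb R\mathbf 1$. For this model put $\nu=\dim(\mathcal K_L+\mathbb R\mathbf 1)-1$. Every continuous exact representation on $\mathcal O$ has size $M\ge n\nu$. If $k<L$, then $M\ge n\nu+k$.*

*Proof.* We have $1\le\nu\le k$. Fact (K), applied to the map that $A$ induces on $\mathbb R^n/\mathbb R\mathbf 1$, shows that $\mathbf 1,x_0,\dots,x_{\nu-1}$ are independent. Choose vectors $f_0,\dots,f_{\nu-1}$ with $f_i^\top\mathbf 1=0$ and $f_i^\top x_j=\delta_{ij}$ for $i,j<\nu$.

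Our parameters are small vectors $z_0,\dots,z_{\nu-1}\in\mathbb R^n$ and, if $k<L$, a small vector $a\in\mathcal K_L$. If $k=L$, put $a=0$. Define

$$
G=I+\sum_{j<\nu}z_jf_j^\top,\qquad A'=G\,(A+af_{\nu-1}^\top)\,G^{-1},\qquad r'=Gr .
$$

*The family lies in $\mathcal O$.* The pair $(A',r')$ is continuous in the parameters and equals $(A,r)$ at zero, so $A'$ is positive. Since each $f_j^\top\mathbf 1=0$, we have $G\mathbf 1=\mathbf 1$ and $A'\mathbf 1=\gamma\mathbf 1$. Conjugation does not change the Krylov dimension. The term $af_{\nu-1}^\top$ cannot lower it, because independence is an open condition. Nor can it raise it: if $a\ne0$, then $\mathcal K_L$ is invariant under $A$, and hence under $A+af_{\nu-1}^\top$. So $(A',r')$ lies in $\Sigma_k^+$, and thus in $\mathcal O$.

*The trajectory determines the parameters.* The increments of $(A',r')$ begin

$$
x_j'=Gx_j=x_j+z_j\quad(j<\nu),\qquad x_\nu'=G(x_\nu+a).
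$$

As $\nu\le L$, the trajectory determines every $z_j$, and hence $G$. If $k<L$, then $\nu<L$, so it also determines $a$.

Thus $\mathrm{Enc}(A',r')$ is a continuous injective function of the parameters. These range over an open set of dimension $n\nu$ if $k=L$, and $n\nu+k$ if $k<L$. Invariance of domain finishes the proof. ∎

*Proof of Theorem 4.3(c).*

**Continuity.** On $\Sigma_k^+$, formulas (2) and (3) use only sums, products and division by the positive numbers $b_j^\top b_j$, $j\le k$. So the context is continuous. It is exact by Appendix A.3, whose executor calculation holds for every real $(A,r)$.

**Examples.** Take a basis $\varphi_1,\dots,\varphi_{n-1}$ of $\mathbf 1^\perp$ and put $\varphi_0=0$. Define $A$ by

$$
A\mathbf 1=\gamma\mathbf 1,\qquad A\varphi_j=\varepsilon\varphi_{j-1}.
$$

At $\varepsilon=0$ this is $\gamma\mathbf 1\mathbf 1^\top/n$, so $A$ is positive for small $\varepsilon>0$. For $k<n$, the reward $r=\varphi_k$ gives $\mathcal K_L=\operatorname{span}\{\varphi_1,\dots,\varphi_k\}$, which does not contain $\mathbf 1$. For $k=n$, the reward $r=\mathbf 1+\varphi_{n-1}$ gives $x_j=\gamma^j\mathbf 1+\varepsilon^j\varphi_{n-1-j}$ for $j<n$, and these vectors span $\mathbb R^n$.

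**Lower bounds.** If $\mathbf 1\notin\mathcal K_L$, then $\nu=k$, and Proposition B.1 gives $nk+k$ when $k<L$. If $k=n$, then $\nu=n-1$, and it gives $n(n-1)+n=n^2$ when $k<L$. In both cases $r$ is nonconstant and $n\nu\ge(n-1)k$. Together with the examples, this proves the lower bounds in items 1–3.

**Tightness.** For $k<L$, store $X=[x_0,\dots,x_{k-1}]$ and $\alpha=(X^\top X)^{-1}X^\top x_k$, as Zhao et al. do. By (K), these $nk+k$ numbers are continuous on $\Sigma_k^+$ and satisfy $x_k=X\alpha$. Multiplying by $A^j$ gives $x_{j+k}=\sum_{i<k}\alpha_ix_{j+i}$, which recovers all later increments. ∎

**Remark B.2.** No proof of item 1 can avoid the topological fact. A continuous injection $\mathbb R^{nk+k}\to\mathbb R^{nk+k-1}$, composed with the code $(X,\alpha)$, would violate the lower bound. So item 1 itself implies that no such injection exists.

## Appendix C. Limited Context: Proof of Theorem 4.4

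The rewarded arc, the trace argument and sample-and-hold are from Zhao et al. (2026). We change the spacing of the blocks so that their two lower-bound instances merge, and we use one inequality for both bounds.

For $\theta\in(0,1)$ and $p=\lfloor1/(1-\theta)\rfloor$,

$$
\theta^{p-1}\ \ge\ p(1-\theta)\theta^{p-1}\ \ge\ 1/e. \tag{6}
$$

Indeed, $u=1-\theta$ lies in $(\frac1{p+1},\frac1p]$. The function $pu(1-u)^{p-1}$ increases on this interval, starting from $(1+1/p)^{-p}>1/e$.

**Lower bound.** Set

$$
w=\Bigl\lceil\frac1{6m(1-\gamma)}\Bigr\rceil,\qquad \Delta=2w-1,\qquad \theta=\gamma^{2\Delta},\qquad p=\Bigl\lfloor\frac1{1-\theta}\Bigr\rfloor,\qquad T=m+p.
$$

Take the ring $\widehat Pe_i=e_{i+1}$ on $T\Delta$ states, with $r=e_0+\dots+e_{w-1}$. One trip around the ring is a covered batch for this system. Since $\mu$ is uniform, we may use Euclidean norms.

For $0\le t<T$, the vector $\delta_t=v_{t\Delta+w}-v_{t\Delta}$ is supported in $[t\Delta,(t+1)\Delta)$. These vectors are therefore orthogonal. The entries of $\delta_t$ sum to at least $w^2\gamma^{t\Delta+w-1}$, so Cauchy–Schwarz gives

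$$
\|\delta_t\|^2\ge\tfrac12\,c^2\theta^t\,\|r\|^2,\qquad c=w\gamma^{w-1}.
$$

If a context has normalized error $\epsilon$, each $\delta_t$ lies within $2\epsilon\|r\|$ of $U=\operatorname{col}D$. The squared projections of orthonormal vectors onto $U$ sum to at most $\dim U\le m$. Hence

$$
p=T-m\le\sum_{t<T}\frac{\operatorname{dist}(\delta_t,U)^2}{\|\delta_t\|^2}\le\frac{8\epsilon^2}{c^2}\cdot\frac{\theta^{-(m+p-1)}}{1-\theta}.
$$

By (6), this gives

$$
\sqrt{8e}\,\epsilon\ge c\,\theta^{m/2}=w\gamma^m\,\gamma^{(2m+1)(w-1)}.
$$

The last factor is at least $1-3m(w-1)(1-\gamma)\ge\frac12$ by Bernoulli's inequality, and $w\gamma^m\ge\Psi_m/6$. So $\epsilon\ge\Psi_m/(12\sqrt{8e})\ge\Psi_m/56$.

**Upper bound.** Now let $p=\lfloor1/(1-\gamma)\rfloor$, $j=\min\{m,p-1\}$ and $\kappa=m-j$. Sample the depths $1,\dots,\kappa$. For each $i=1,\dots,j$, also sample the first depth $\tau$ with $\gamma^\tau\le\gamma^\kappa(1-\frac i{j+1})$.

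Put $\widetilde v_\ell=v_\sigma$, where $\sigma$ is the latest sampled depth not exceeding $\ell$, or $0$ if there is none. This trajectory has at most $m$ nonzero increments, and taking them as the columns of $D$ gives an $m$-dimensional representation.

The error is zero for $\ell\le\kappa$. For larger $\ell$, the choice of depths gives $\gamma^\sigma-\gamma^\ell\le\gamma^\kappa/(j+1)$. Jensen's inequality and stationarity give $\|\widehat Px\|_\mu\le\|x\|_\mu$, so

$$
\frac{\|v_\ell-\widetilde v_\ell\|_\mu}{\|r\|_\mu}\le\frac{\gamma^\sigma-\gamma^\ell}{1-\gamma}\le\frac{\gamma^{m-j}}{(j+1)(1-\gamma)}.
$$

If $j=p-1$, the right side is at most $e\gamma^m$ by (6). Otherwise $j=m<p-1$, so (6) gives $\gamma^{-j}\le e$, and the right side is at most $e\gamma^m/(m(1-\gamma))$. Both bounds are at most $e\Psi_m$. ∎

## Appendix D. Scope and Limitations

**Computational model.** As in the original theorem, arithmetic is exact and $\operatorname{recip}_0$ and token release are primitives. The memory lower bounds concern real-valued models rather than batches of a fixed finite length.

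**Streaming.** Algorithm 1 keeps the raw tokens until its last step, which the stated peak bound allows. Zhao et al. also describe a streamed variant with a smaller peak. Their aggregation stage can replace Step 1 for that purpose, because $n$ tokens holding $(\mathsf w,\mathsf y,\mathsf s)=(e_i,A^\top e_i,r_i)$ store the same brackets as the raw tokens.

**Other results.** We do not reprove their results on linear features, bit complexity, softmax attention, execution depth or pretraining.
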